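# Debiasing by Shortlisting: A Square-Root Law for Multi-Stage Chamberlin–Courant Voting in Euclidean Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elected committee depends on who stands for election as well as on who votes. We prove that, in Euclidean elections, repeated shortlisting with the Chamberlin–Courant rule makes the first dependence fade. Let candidates and voters be sampled from overlapping densities $f$ and $g$. In the limit of large committees, large electorates and well-separated stage sizes, the winners of $t$ stages have density proportional to $f^{2^{-t}}g^{1-2^{-t}}$. We then allow adversarial candidates, for a continuum of voters whose density is bounded above and below on a convex body. For every sufficiently dense pool of $m$ candidates and all large $k$, at most $\log_2\log_2(m/k)+O(1)$ stages with randomized sizes elect, with high probability, $k$ winners whose distribution matches that of the voters to any prescribed accuracy. No single-stage score-based rule has this property, and neither does any bounded number of score-based stages with predetermined sizes.

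## 1 Introduction

In multi-winner voting, a committee of size $k$ is selected from $m$ candidates, and it is often expected to mirror the electorate. The candidates themselves rarely do. Some opinions attract many nominations and others few, and a faction may field extra candidates on purpose. Score-based rules are sensitive to this imbalance, because the position of a candidate on a ballot depends on how many competitors stand nearby.

Gong et al. [12] introduced a framework in which score-based rules are applied in several stages, each choosing from the previous shortlist. Their motivation was to make manipulation more costly. Their theorems mostly describe the axioms that are lost along the way. However, their simulations with an unbalanced candidate pool in the plane suggested that a second stage can improve fairness, and they asked whether multi-stage voting can provably be used for debiasing.

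In this paper, we give an affirmative answer for Euclidean elections under the Chamberlin–Courant (CC) rule, and we determine the exact rate. Each sufficiently selective stage replaces the distribution of the candidates by its geometric mean with the distribution of the voters.

### 1.1 Technique Contributions

We first consider random pools (Section 3). Candidates and voters are drawn from arbitrary densities $f$ and $g$ on $\mathbb R^d$ whose product is not almost everywhere zero. Suppose that the committee size grows, that each stage keeps a vanishing fraction of its pool, and that voters greatly outnumber the first shortlist. Then the winners of $t$ stages have limiting density

$$q_t\ \propto\ f^{\,2^{-t}}\,g^{\,1-2^{-t}}$$

(Theorem 1). In this limit, a region that wants to double its ratio of seats to those of the other regions must nominate $4$ times as many candidates per voter as they do under one stage. It needs $16$ times as many under two stages, and $65{,}536$ times as many under four.

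We then consider arbitrary pools, for a continuum of voters whose density is bounded above and below on a convex body (Section 4).

- Under an explicit condition on the stage sizes, the exponent $2^{-t}$ survives up to a constant factor, wherever the candidates are placed (Theorem 2).
- With randomized stage sizes, $\log_2\log_2(m/k)+O(1)$ stages debias every sufficiently dense pool to any prescribed accuracy, for large $k$ and with high probability (Theorem 3).
- With a bounded number of stages of predetermined sizes, every choice of score-based rules can leave an interval containing $1/11$ of the voters without a member, even on a line (Theorem 4).

### 1.2 Other Related Work

The closest work besides [12] is the experimental study of Elkind et al. [9], who plotted the distribution of winners of several rules in the plane; see also [11]. Their main experiments use the same distribution for candidates and voters. We are not aware of an earlier formula for the distribution of CC winners, even for one stage. Munagala et al. [14] analyzed the CC score against that of a random committee, a benchmark we use repeatedly. Sonar et al. [17] studied minimax CC in Euclidean space. Rules based on quotas achieve spatial proportionality by design [1], but they are not score-based.

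The resistance of elimination rules to strategic ballots has been studied computationally [3,6] and probabilistically [8]. Our concern is strategic nomination, which is related to cloning [10,18]. Elimination does not help proportionality in general: Papasotiropoulos [15] showed that reverse sequential PAV has proportionality degree zero.

Our one-stage analysis builds on the theory of optimal quantization [4,13,19]. There, points that minimize the expected $d$-th power of distance have density proportional to the square root of the source density. The decomposition into blocks with extra boundary points is taken from that theory. Our setting differs in that the loss is a rank determined by the pool, and the output of one stage determines the loss of the next. We therefore need control at fine scales. The choice of a random scale in Section 4.2 is an energy-increment argument of the kind used in regularity lemmas.

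## 2 Framework for Multi-Stage Voting in Euclidean Elections

An election consists of a *pool* $C\subset\mathbb R^d$ of $m$ candidates and a probability measure $\mu$ of voters. Either $\mu$ is uniform on $n$ points, or it has a density. Each voter ranks candidates by increasing Euclidean distance. In all our models, ties in these rankings have probability zero.

We write $B(x,r)$ for the open ball, $\omega$ for the volume of the unit ball, and $\nu_X$ for the uniform distribution on a finite set $X$. The symbol $|X|$ denotes cardinality for finite sets and volume otherwise.

### 2.1 Score-Based Rules

We use the rules of [12].

**Definition 1 (Multi-Stage Score-Based Rules).** A score-based stage is given by a non-increasing function $\gamma$ of the positions in the current pool and a norm $\beta\in\{\ell_1,\ell_{\max}\}$. A voter scores a committee by the sum ($\ell_1$) or the maximum ($\ell_{\max}$) of the $\gamma$-values of its members. The committees of the prescribed size with the highest average score win.

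Given a *schedule* $m=k_0>k_1>\dots>k_t=k$, set $S_0=C$ and let $S_r$ be a winning committee of size $k_r$ for the pool $S_{r-1}$. Every $S_t$ obtainable in this way is a winning committee.

The CC rule [5] uses $\ell_{\max}$ and the Borda score. Equivalently, it minimizes the *loss*

$$L(S)=\int \nu_C\big(B(v,\operatorname{dist}(v,S))\big)\,d\mu(v),$$

which is the probability that a random voter prefers a random candidate to all of $S$. Adding members never increases the loss.

If $c,c_1,\dots,c_s$ are independent draws from one distribution, then by symmetry, for every $v$,

$$\Pr[v\text{ strictly prefers }c\text{ to all of }c_1,\dots,c_s]\le \frac1{s+1}.\tag{1}$$

In particular, a CC committee of size $k$ has loss at most $1/(k+1)$.

### 2.2 Histograms and Known Tools

For a probability measure $\sigma$, the *histogram* $H_\delta\sigma$ is the density equal to $\sigma(Q)/|Q|$ on each half-open cube $Q$ of the grid $\delta\mathbb Z^d$. On densities, $H_\delta$ is an $L^1$ contraction, and $H_\delta f\to f$ in $L^1$ as $\delta\to0$. If $\delta\to0$ and $H_\delta\sigma\to f$ in $L^1$ along a sequence, then $\sigma$ converges weakly to the measure with density $f$.

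We use four published results.

**Fact 1 (Zador [19]; [13, Theorem 6.2]).** Let $e(s)=\min_{|T|\le s}\int_{[0,1]^d}\omega\operatorname{dist}(x,T)^d\,dx$. Then $s\,e(s)$ converges to a constant $\kappa\in(0,\infty)$.

**Fact 2 ([7, Chapter 3]).** Let $X$ consist of $s$ independent samples from a density $f$. If $\delta\to0$ and $s\delta^d\to\infty$, then $\|H_\delta\nu_X-f\|_1\to0$ in probability.

**Fact 3 (Bárány, Katchalski and Pach [2]).** Every finite family of convex sets in $\mathbb R^d$ has a subfamily of at most $2d$ sets whose intersection has volume at most $A_d$ times that of the whole intersection. Here $A_d$ depends only on $d$.

**Fact 4 (Ranga Rao [16]).** Weak convergence of probability measures on $\mathbb R^d$ to a measure with a density is uniform over convex Borel sets.

## 3 The Square-Root Law for Random Pools

**Theorem 1 (Each CC stage takes a geometric mean with the electorate).** *Let $f,g$ be probability densities on $\mathbb R^d$ such that $fg$ is not almost everywhere zero, and fix $t\ge1$. Draw $m$ candidates from $f$ and $n$ voters from $g$, all independently. Consider a sequence of sizes with*

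$$k_t\to\infty,\qquad k_1/n\to0,\qquad k_r/k_{r-1}\to0\quad(1\le r\le t).$$

*Let $q_t$ be the probability density proportional to $f^{2^{-t}}g^{1-2^{-t}}$. For every Borel set $X$ whose boundary has volume zero,*

$$\max_S\left|\frac{|S\cap X|}{k_t}-\int_Xq_t\right|\to0\quad\text{in probability},$$

*where $S$ ranges over the winning committees of $t$-stage CC.*

The densities need not be continuous or bounded, and no moment condition is needed. If $f>0$ wherever $g>0$, then $q_t\to g$ in $L^1$ as $t\to\infty$, by dominated convergence with the bound $f+g$.

For an example, let $X$ contain a fraction $x$ of the voters, and let $f$ be proportional to $\lambda g$ on $X$ and to $g$ elsewhere. The ratio of seats inside $X$ to seats outside tends to $\lambda^{2^{-t}}x/(1-x)$. This gives the figures in Section 1.1.

Before proving Theorem 1, we analyze one stage in which both distributions are nearly constant at the scale of the spacing between winners. Given $k$ and an integer $N$, put

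$$h=k^{-1/d},\qquad \bar h=N^dh.$$

*Cells* are the grid cubes of side $h/N$, and *blocks* are those of side $\bar h$. Each block is a union of cells. The *neighborhood* of a block is the set of points within distance $\sqrt d\,\bar h$ of it.

**Lemma 1.** *For $0<\varepsilon\le1/4$ and $b\ge1$, the following holds for all $N\ge N_0(\varepsilon,b,d)$. Let $W$ be a union of blocks with $|W|\le b$. Let $\tilde f,\tilde g$ vanish outside $W$ and take constant values $f_Q\in[1/b,b]$ and $g_Q\in[0,b]$ on each block $Q\subseteq W$. Suppose that $Z=\int(\tilde f\tilde g)^{1/2}>0$, and that:*

*(F) for each block $Q\subseteq W$, we have $|H_{h/N}\nu_C-f_Q|\le1/N$ and $|H_{h/N}\mu-g_Q|\le1/N$ throughout the neighborhood of $Q$;*

*(O) for some nonempty set of at most $\varepsilon k$ candidates, the voters outside $W$ contribute at most $\varepsilon/k$ to its loss.*

*Then every CC committee $S$ of size $k$ satisfies*

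$$\big\|H_{\bar h}\nu_S-(\tilde f\tilde g)^{1/2}/Z\big\|_1\le A\sqrt\varepsilon\,(1+1/Z),$$

*where $A$ depends only on $d$.*

*Proof.* Put $\alpha=\varepsilon/b$ and $M=k\bar h^d=N^{d^2}$, and let $\zeta=\sqrt d\,h/N$ be the diameter of a cell. Take $N>b$. Fix a block $Q\subseteq W$, and let $L_Q$ be the part of the loss due to voters in $Q$. By (F), for $v\in Q$ and $0\le r\le\sqrt d\,\bar h$,

$$(f_Q-\tfrac1N)\,\omega(r-\zeta)_+^d\le\nu_C(B(v,r))\le(f_Q+\tfrac1N)\,\omega(r+\zeta)^d.\tag{2}$$

Consider the norm $\|\phi\|=\big(\frac{k}{|Q|}\int_Q\omega|\phi|^d\big)^{1/d}$. The constant function $3\zeta$ has norm $O(1/N)$. By scaling, the minimum of $\|\operatorname{dist}(\cdot,T)\|^d$ over sets with $|T|\le zM$ is $Me(\lfloor zM\rfloor)$. By Fact 1, this tends to $\kappa/z$ as $N\to\infty$, uniformly over $z\ge\alpha$.

*Lower bound in a block.* Let $u=H_{\bar h}\nu_S$, which equals $u_Q=|S\cap Q|/M$ on $Q$. Let $T$ consist of $S\cap Q$ and all cell vertices on the boundary of $Q$. There are at most $2d(N^{d+1}+1)^{d-1}=O(M/N)$ such vertices, so $|T|\le(u_Q+\alpha)M$ for large $N$.

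For $v\in Q$ we have $\min\{\operatorname{dist}(v,S),\bar h\}\ge\operatorname{dist}(v,T)-\zeta$. Applying (2) and integrating cell by cell gives

$$\frac{kL_Q(S)}{|Q|}\ge(f_Q-\tfrac1N)(g_Q-\tfrac1N)_+\,\big\|(\operatorname{dist}(\cdot,T)-3\zeta)_+\big\|^d.$$

By the triangle inequality, for $N$ large in terms of $\varepsilon,b,d$,

$$\frac{kL_Q(S)}{|Q|}\ge\frac{\kappa f_Qg_Q}{u_Q+\alpha}-\alpha.\tag{3}$$

*Upper bound in a block.* Given $y\ge0$, take a minimizing set $T$ of at most $(y+\alpha)M$ points in the closure of $Q$. Every cell of $Q$ contains a candidate, so we can move each point of $T$ by at most $\zeta$ to a candidate in $Q$. Call the resulting set $S_Q$. By (2), for large $N$,

$$\frac{kL_Q(S_Q)}{|Q|}\le(f_Q+\tfrac1N)(g_Q+\tfrac1N)\,\|\operatorname{dist}(\cdot,T)+3\zeta\|^d\le\frac{\kappa f_Qg_Q}{y+\alpha}+\alpha.\tag{4}$$

*Comparison.* Let $q=(\tilde f\tilde g)^{1/2}/Z$, and use (4) with $y=(1-2\varepsilon)q$ in each block. The sets $S_Q$ and the set in (O) together contain at most $(1-2\varepsilon+\alpha|W|+\varepsilon)k\le k$ candidates. Since $S$ is optimal,

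$$kL(S)\le\frac{\kappa Z^2}{1-2\varepsilon}+2\varepsilon.$$

Summing (3) gives $kL(S)\ge\kappa Z^2\int_Wq^2/(u+\alpha)-\varepsilon$. Hence

$$\int_W\frac{q^2}{u+\alpha}\le1+4\varepsilon+\frac{3\varepsilon}{\kappa Z^2}.$$

Since $\int_W(u+\alpha)\le1+\varepsilon$ and $\int_Wq=1$, expanding the square yields

$$\chi:=\int_W\frac{(u+\alpha-q)^2}{u+\alpha}\le5\varepsilon+\frac{3\varepsilon}{\kappa Z^2}.$$

Both $u$ and $q$ are probability densities. By the Cauchy–Schwarz inequality,

$$\|u-q\|_1=2\int_W(q-u)_+\le2\varepsilon+2\sqrt{(1+\varepsilon)\chi}.\qquad\square$$

The next lemma transfers an estimate to a coarser grid.

**Lemma 2.** *Let $q$ be a density. Along any sequence of probability measures $\sigma$ and grid sizes with $\delta'\to0$ and $\delta/\delta'\to0$,*

$$\limsup\|H_{\delta'}\sigma-q\|_1\le3\limsup\|H_\delta\sigma-q\|_1.$$

*Proof.* Let $u=H_\delta\sigma$, and let $U$ be the union of the $\delta$-cubes that are not contained in a single $\delta'$-cube. The set $U$ occupies a fraction at most $2d\delta/\delta'$ of each $\delta'$-cube, so $\int_Uq\to0$. Therefore

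$$\|H_{\delta'}\sigma-H_{\delta'}u\|_1\le2\int_Uu\le2\|u-q\|_1+o(1).$$

Moreover, $\|H_{\delta'}u-q\|_1\le\|u-q\|_1+\|H_{\delta'}q-q\|_1$, and the last term tends to zero. $\square$

We now obtain a deterministic statement that can be iterated.

**Lemma 3.** *Let $f,g$ be densities with $Z=\int\sqrt{fg}>0$. Consider a sequence of elections with $k\to\infty$ such that, for every fixed $N$, we have $H_{h/N}\nu_C\to f$ and $H_{h/N}\mu\to g$ in $L^1$. If $\delta\to0$ and $\delta/h\to\infty$, then any CC committees $S$ of size $k$ satisfy $H_\delta\nu_S\to\sqrt{fg}/Z$ in $L^1$.*

*Proof.* Fix a small $\varepsilon<1/4$. By the theorems of Lusin and Lebesgue, there is a compact set $K$ such that:

- $\int_{K^c}f\le\varepsilon^3$;
- the restrictions of $f$ and $g$ to $K$ are continuous;
- every point of $K$ is a Lebesgue point of $f$ at which $f>0$.

Choose $b\ge|K|+1$ with $1/b\le f\le b$ and $g\le b$ on $K$, and fix $N\ge N_0(\varepsilon,b,d)$. For each block $Q$ meeting $K$, pick $x_Q\in Q\cap K$ and set $f_Q=f(x_Q)$ and $g_Q=g(x_Q)$. Let $W$ be the union of those blocks for which (F) holds.

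*The set $W$ approximates $K$.* Let $K^+$ be the set of points within distance $3\sqrt d\,\bar h$ of $K$. Then $W\subseteq K^+$ and $|K^+\setminus K|\to0$. By uniform continuity on $K$, eventually every cell that witnesses a failure of (F) lies in

$$(K^+\setminus K)\ \cup\ \Big\{|H_{h/N}\nu_C-f|+|H_{h/N}\mu-g|>\tfrac1{2N}\Big\}.$$

The volume of this set tends to zero. A cell meets boundedly many block neighborhoods, and $N$ is fixed, so $|K\setminus W|\to0$. Consequently,

$$(\tilde f\tilde g)^{1/2}\to\sqrt{fg}\,\mathbf 1_K\text{ in }L^1,\qquad \nu_C(W)\to\int_Kf,\qquad\mu(W)\to\int_Kg.$$

*Condition (O).* Let $v\notin K$, and let $y$ be a nearest point of $K$. The ball $B(v,|v-y|)$ fills asymptotically half of a small ball around $y$. Since $y$ is a Lebesgue point with $f(y)>0$, it has positive $f$-integral. So does some strictly smaller ball centered at $v$. For all $v'$ in a fixed open set around $v$, this smaller ball eventually lies in $B(v',\operatorname{dist}(v',W))$.

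Take a compact $K'\subseteq K^c$ with $\int_{K^c\setminus K'}g\le\varepsilon^3$. Cover it by finitely many of these open sets, and call their union $U$. By the weak convergence of $\nu_C$, there is $\theta>0$ such that eventually

$$\nu_C\big(B(v,\operatorname{dist}(v,W))\big)\ge\theta\qquad\text{for all }v\in U.$$

In particular $U\cap W=\varnothing$. By the weak convergence of $\mu$, we get $\mu(W^c\setminus U)\le\varepsilon^3+o(1)$.

Let $s=\lfloor\varepsilon k/2\rfloor$. Draw $s$ candidates independently and uniformly from $C$, and $s$ more from $C\setminus W$ if that set is nonempty. We bound the expected loss from voter–candidate pairs $(v,c)$ with $v\notin W$.

- Pairs with $c\notin W$ contribute at most $\nu_C(W^c)/(s+1)$, by (1).
- Pairs with $v\notin U$ contribute at most $\mu(W^c\setminus U)/(s+1)$, by (1).
- Pairs with $v\in U$ and $c\in W$ contribute at most $(1-\theta)^s$.

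The total is at most $(4\varepsilon^2+o(1))/k$, so (O) eventually holds.

Finally, $\int_{K^c}\sqrt{fg}\le\varepsilon^{3/2}$. Lemma 1 therefore gives $\limsup\|H_{\bar h}\nu_S-\sqrt{fg}/Z\|_1=O(\sqrt\varepsilon)$, with a constant depending only on $d$ and $Z$. Lemma 2 transfers this bound to the grid size $\delta$, and we let $\varepsilon\to0$. $\square$

*Proof of Theorem 1.* Put $h_r=k_r^{-1/d}$ and $q_0=f$. By Fact 2, for all $N$ and $r$, we have $H_{h_1/N}\nu_C\to f$ and $H_{h_r/N}\mu\to g$ in $L^1$, in probability. Every subsequence has a further subsequence along which these countably many limits hold almost surely. Fix such an outcome, and any winning shortlists $S_1,\dots,S_t$ along it.

Suppose that $H_{h_r/N}\nu_{S_{r-1}}\to q_{r-1}$ for every $N$, as is the case for $r=1$. Since $\sqrt{q_{r-1}g}$ is proportional to $q_r$, Lemma 3 gives $H_\delta\nu_{S_r}\to q_r$ whenever $\delta\to0$ and $\delta/h_r\to\infty$. For $r<t$, the choice $\delta=h_{r+1}/N$ continues the induction. For $r=t$, the choice $\delta=\sqrt{h_t}$ shows that $\nu_{S_t}$ converges weakly to $q_t$. The shortlists and the first subsequence were arbitrary, so the theorem follows. $\square$

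## 4 Debiasing Study for Arbitrary Pools

A manipulator need not place candidates at random. In this section, the pool is any finite subset of $\mathbb R^d$, and we restrict the voters instead.

**Definition 2 (Regular Electorate and Bias).** The electorate $\mu$ is *regular* if it has a density $g$ that is bounded between positive constants on a convex body $\Omega$ and vanishes elsewhere. For a finite set $X$, define

$$\rho(X)=\max_{x\in\Omega}\operatorname{dist}(x,X),\qquad\operatorname{bias}(X)=|X|\,\rho(X)^d.$$

Below, $a$ and $A$ denote positive constants that depend only on $\mu$ and may change between occurrences. Every ball satisfies $\mu(B(x,r))\le Ar^d$. If $x\in\Omega$ and $r\le\operatorname{diam}\Omega$, convexity also gives $\mu(B(x,r))\ge ar^d$.

It follows that $\operatorname{bias}(X)\ge a$ for every $X$, while a grid covering $\Omega$ has bounded bias. Covering $\Omega\cap B(x,r/2)$ by balls of radius $\rho(X)$ around points of $X$ shows that

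$$|X\cap B(x,r)|\ge a\Big(\frac r{\rho(X)}\Big)^d\qquad\text{for }x\in\Omega,\quad 2\rho(X)\le r\le\operatorname{diam}\Omega.\tag{5}$$

Thus, up to a constant, the bias bounds the factor by which such a ball can fall short of its proportional share of $X$. Enlarging a pool by a factor $\lambda$ through extra nominations multiplies its bias by at most $\lambda$.

### 4.1 Reducing Bias in Multi-Stages

**Theorem 2 (The square-root law holds up to a constant for every pool).** *For every regular electorate there is a constant $A$ with the following properties.*

*(i) Let $\lambda\ge1$ and $\operatorname{bias}(C)\le\lambda$. If $k_{r-1}\ge40^d\lambda^{2^{-r}}k_r$ for $1\le r\le t$, then every winning committee $S$ of $t$-stage CC has $\operatorname{bias}(S)\le A\lambda^{2^{-t}}$.*

*(ii) For all $m>k$ there is a schedule with at most $1+\log_2\log_2(2m/k)$ stages such that, for every pool of size $m$, every winning committee $S$ of multi-stage CC has $\rho(S)\le\rho(C)+Ak^{-1/d}$.*

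The exponent in (i) is optimal. Take uniform voters on $[0,1]$ and grids on the two halves whose densities are in ratio $\lambda$. This pool has bias $O(\lambda)$. With well-separated stage sizes, Lemma 3 shows that the sparse half receives a limiting share $1/(1+\lambda^{2^{-t}})$ of the seats.

The main step is to show that no excluded candidate would be very useful. A small total loss does not imply this by itself, because every member might be expensive to remove. Fact 3 rules out that possibility.

**Lemma 4.** *For a regular electorate, every CC committee $S$ of size $k$ and every $c\in C\setminus S$ satisfy $L(S)-L(S\cup\{c\})\le A/k^2$.*

*Proof.* For a candidate $p$ and a set $T$, let

$$X_p(T)=\{v\in\Omega:|v-p|\le|v-s|\text{ for all }s\in T\}.$$

Then $mL(T)=\sum_{p\in C\setminus T}\mu(X_p(T))$.

Now put $T=S\cup\{c\}$. For $s\in T$, let $V_s=X_s(T\setminus\{s\})$. These sets partition $\Omega$ up to null sets. For $p\in C\setminus T$, let $Y_{p,s}=X_p(T\setminus\{s\})\setminus X_p(T)$, which is a subset of $V_s$. We have

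$$m\big(L(T\setminus\{s\})-L(T)\big)=\mu(V_s)+\sum_{p\in C\setminus T}\mu(Y_{p,s}).\tag{6}$$

By Fact 3 and regularity, each $p$ has a set $T_p\subseteq T$ of at most $2d$ members with $\mu(X_p(T_p))\le A\mu(X_p(T))$. For $s\notin T_p$, the sets $Y_{p,s}$ are essentially disjoint subsets of $X_p(T_p)$.

Let $T'$ consist of the members with $\mu(V_s)\le2/|T|$. Then $|T'|\ge|T|/2$, and

$$\sum_{s\in T'}\mu(Y_{p,s})\le\frac{4d}{|T|}+A\mu(X_p(T)).$$

Hence the sum of (6) over $T'$ is at most $1+4dm/|T|+AmL(T)$. This is $O(m/k)$, because $L(T)\le L(S)\le1/(k+1)$. Some $s\in T'$ therefore has $L(T\setminus\{s\})-L(T)\le A/k^2$. Optimality gives $L(S)\le L(T\setminus\{s\})$, which proves the lemma. $\square$

**Lemma 5.** *For a regular electorate, every CC committee $S$ of size $k$ satisfies:*

*(i) $\rho(S)\le\rho(C)+A(m/k^2)^{1/d}$;*

*(ii) $\rho(S)\le40\rho(C)$ or $\operatorname{bias}(S)\le A\sqrt{\operatorname{bias}(C)}$.*

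*Proof.* Let $x\in\Omega$ attain $R=\rho(S)$, and let $c$ be a candidate nearest to $x$. We may assume that $\Delta=R-\rho(C)>0$. Every voter in $B(x,\Delta/2)$ prefers $c$ to all of $S$. This cannot hold for the whole electorate, since then $L(\{c\})<L(S)$. Thus $\Delta\le2\operatorname{diam}\Omega$, and adding $c$ reduces the loss by at least $a\Delta^d/m$. Lemma 4 gives (i).

For (ii), suppose that $R>40\rho(C)$. The bound on $\Delta$ implies $R/5<\frac12\operatorname{diam}\Omega$. By convexity, some $y\in\Omega$ has $|x-y|=R/5$.

A voter in $B(x,R/40)$ is within $R/20$ of $c$ and farther than $39R/40$ from $S$. Her distance to any point of $B(y,R/20)$ lies between $R/8$ and $11R/40$. She therefore ranks every candidate in that ball below $c$ and above all of $S$. By (5), there are at least $a(R/\rho(C))^d$ such candidates. Lemma 4 now gives

$$\frac{aR^{2d}}{m\rho(C)^d}\le\frac A{k^2},$$

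which is (ii). $\square$

*Proof of Theorem 2.* Let $A_0\ge1$ be the constant of Lemma 5. For (i), suppose that $\operatorname{bias}(S_{r-1})\le A_0^2\lambda^{2^{-(r-1)}}$, as holds for $r=1$. By Lemma 5(ii),

$$\operatorname{bias}(S_r)\le\max\Big\{40^d\frac{k_r}{k_{r-1}}\operatorname{bias}(S_{r-1}),\ A_0\sqrt{\operatorname{bias}(S_{r-1})}\Big\}\le A_0^2\lambda^{2^{-r}}.$$

For (ii), put $z_j=2^{2^j+j-1}$, so that $z_0=1$ and $z_{j+1}/z_j^2=2^{2-j}$. Let $t$ be the least integer with $kz_t\ge m$, and set $k_r=kz_{t-r}$ for $1\le r\le t$. The inequality $kz_{t-1}<m$ gives the bound on $t$. Moreover, $k_{r-1}/k_r^2\le2^{2-(t-r)}/k$. The increments in Lemma 5(i) are thus bounded by a geometric series with sum at most $Ak^{-1/d}$. $\square$

### 4.2 Removing Bias in Multi-Stages

Theorem 2 leaves a constant factor. Lemma 3 does not remove it directly, since a manipulator who knows the schedule can make the pool uneven at exactly the scale that a stage uses. We prevent this by drawing each stage size when that stage begins. Ties between committees may be broken arbitrarily, but without knowledge of later draws.

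**Theorem 3 (Randomized stage sizes debias every dense pool).** *For every regular electorate $\mu$ and every $\varepsilon>0$ there is $\Lambda$ with the following property. For all $m>k\ge\Lambda$, there is a random schedule from $m$ to $k$, depending only on $\mu,\varepsilon,m,k$, with at most $\log_2\log_2(2m/k)+\Lambda$ stages. For every pool $C$ of size $m$ with $\rho(C)\le k^{-1/d}/\Lambda$, with probability at least $1-\varepsilon$, the committee $S$ elected by multi-stage CC satisfies*

$$\left|\frac{|S\cap X|}k-\mu(X)\right|\le\varepsilon\qquad\text{for all convex Borel sets }X.$$

The only assumption on the pool is that every voter has a candidate nearby, and extra nominations cannot destroy this property. Some such assumption is necessary, since a region without candidates cannot receive seats.

Write $H^i=H_{2^{-i}}$, and say that a cube of this grid has *level* $i$. Define the *deficit*

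$$D_i(\sigma,\theta)=\int(\theta H^i\mu-H^i\sigma)_+=\sum_{Q\text{ of level }i}\big(\theta\mu(Q)-\sigma(Q)\big)_+.$$

It measures how far $\sigma$ is from giving each cube a fraction $\theta$ of its share. It is non-decreasing in both $i$ and $\theta$. The next lemma shows that most stage sizes improve $\theta$ to $\sqrt\theta$.

**Lemma 6.** *Let $\mu$ be regular and let $\theta,\eta\in(0,1)$. There are $\eta'>0$ and an integer $J\ge1$ such that the following holds for all sufficiently large $j$. Suppose that $|C|>2^{d(j+2J)}$ and $D_{j+2J}(\nu_C,\theta)\le\eta'$. Then, for all but a fraction $\eta$ of the integers $i\in(j+J,j+2J]$, every CC committee $S$ of size $2^{di}$ satisfies $D_j(\nu_S,\sqrt\theta)\le\eta$.*

*Proof.* Let $G=\sup g$, and let $\Gamma\supseteq\Omega$ be a finite union of level-$0$ cubes. We choose parameters in the following order:

1. $\varepsilon\le1/4$ is small in terms of $\theta$ and $\eta$, and $\eta'=\theta\varepsilon^2/4$.
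2. $b\ge\max\{G,|\Gamma|\}$ satisfies $(G+|\Gamma|/\theta)/b\le\varepsilon^2/4$.
3. $N=2^p\ge N_0(\varepsilon,b,d)$.
4. The integers $p'>dp$, then $J\ge p'$, and finally $j$ are sufficiently large.

For $k=2^{di}$, cells have level $i+p$ and blocks have level $i-dp$. Call the cubes of level $i-p'$ *districts*, and note that $i-p'\ge j$. Put

$$\phi=H^{i-p'}\nu_C,\qquad\psi=H^{i+p}\nu_C,\qquad\bar g=H^{i-p'}\mu.$$

*Most scales are flat.* The numbers $I_l=\int_\Gamma\sqrt{H^l\nu_C}$, for $l\ge0$, lie in $[0,|\Gamma|^{1/2}]$ and are non-increasing by concavity. Since $\phi$ is the average of $\psi$ on each district,

$$I_{i-p'}-I_{i+p}=\int_{\Gamma\cap\{\phi>0\}}\frac{(\sqrt\psi-\sqrt\phi)^2}{2\sqrt\phi}.$$

The sum of the left side over the $J$ values of $i$ is at most $(p+p')|\Gamma|^{1/2}$. For all but a fraction $\eta$ of them, it is therefore at most $(p+p')|\Gamma|^{1/2}/(\eta J)$. Fix such an $i$.

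Let $E$ be the set of points of $\Gamma$ at which at least one of the following holds:

- $0<\phi\le b$ and $|\psi-\phi|>1/N$;
- $|H^{i+p}\mu-\bar g|>1/N$.

At a point of the first kind, the integrand above is at least a positive constant depending only on $b$ and $N$. The points of the second kind have vanishing volume as $j\to\infty$, because $H^l\mu\to g$ in $L^1$. Hence $E$ is a union of cells whose volume can be made arbitrarily small, uniformly in $C$, by taking $J$ and $j$ large.

*Applying Lemma 1.* Let $W$ be the union of the blocks in $\Gamma$ on which $1/b\le\phi\le b$, and whose neighborhoods stay within one district and avoid $E$. Then (F) holds for $\tilde f=\phi\mathbf1_W$ and $\tilde g=\bar g\mathbf1_W$. The voters outside $W$ fall into four groups.

- Districts with $\phi>b$ have voter mass at most $G/b$.
- Districts with $\phi<1/b$ have voter mass at most $(|\Gamma|/b+\eta')/\theta$, by the assumption on the deficit.
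- Blocks too close to a district boundary have voter mass $O(2^{dp-p'})$.
- Blocks too close to $E$ have voter mass at most $|E|$ times a constant depending on $N$ and $\mu$.

With our choices, $\mu(W^c)\le\varepsilon^2$. By (1), some sample of $\lfloor\varepsilon k\rfloor$ candidates then satisfies (O).

We have the pointwise inequality $\sqrt\theta\,\bar g-\sqrt{\phi\bar g}\le(\theta\bar g-\phi)_+/\sqrt\theta$. For large $j$ we also have $\int_{W^c}\bar g\le\mu(W^c)+\|\bar g-g\|_1\le2\varepsilon^2$. Therefore

$$\int\big(\sqrt\theta\,\bar g-(\tilde f\tilde g)^{1/2}\big)_+\le\frac{\eta'}{\sqrt\theta}+2\varepsilon^2\le3\varepsilon^2.$$

In particular, $Z\ge\sqrt\theta/2$ for small $\varepsilon$. The Cauchy–Schwarz inequality gives $Z\le1$, so dividing by $Z$ does not decrease $(\tilde f\tilde g)^{1/2}$. Lemma 1 now yields

$$\int\big(\sqrt\theta\,\bar g-H_{\bar h}\nu_S\big)_+\le3\varepsilon^2+A\sqrt\varepsilon\,(1+2/\sqrt\theta)\le\eta.$$

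Averaging both functions over the cubes of level $j$ does not increase the left side, which proves the lemma. $\square$

*Proof of Theorem 3.* The schedule has three parts.

*The last stage.* There is $\xi\in(0,1)$ with the following property. If $|C'|>k\ge1/\xi$, $2^{-j}\le\xi k^{-1/d}$ and $D_j(\nu_{C'},1-\xi)\le\xi$, then every CC committee of size $k$ from $C'$ satisfies the conclusion of the theorem.

Indeed, otherwise take counterexamples with $\xi\to0$. They satisfy $\|H^j\nu_{C'}-H^j\mu\|_1=2D_j(\nu_{C'},1)\le4\xi$, so $H^j\nu_{C'}\to g$. By Lemma 2, Lemma 3 applies with $f=g$. The committees thus converge weakly to $\mu$, and Fact 4 gives a contradiction.

*The opening stages.* Let $A$ be the constant of Theorem 2, and choose an integer $s$ with $(A+1)2^{-s}<1/2$. Let $k^*=2^{d(j+s)}$, and suppose that $m>k^*$ and $\rho(C)\le(k^*)^{-1/d}$. Theorem 2(ii) gives a shortlist $S^*$ of size $k^*$ with $\rho(S^*)<2^{-j}/2$.

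Every level-$j$ cube $Q\subseteq\Omega$ then contains a member. Hence $\nu_{S^*}(Q)\ge\theta_0\mu(Q)$, where $\theta_0=\min\{1/2,\,2^{-ds}/\sup g\}$. The other cubes have total voter mass tending to zero. So $D_j(\nu_{S^*},\theta_0)\to0$ as $j\to\infty$, uniformly in $C$.

*The random stages.* Put $\theta_r=\theta_0^{2^{-r}}$, and choose $\tau\ge1$ with $\theta_\tau\ge1-\xi$. Set $\eta_\tau=\min\{\xi,\varepsilon/\tau\}$, and let $j_\tau$ be the least integer with $2^{-j_\tau}\le\xi k^{-1/d}$. For $r=\tau,\dots,1$, apply Lemma 6 to $(\theta_{r-1},\eta_r)$ to obtain $\eta'_r$ and $J_r$, and set

$$\eta_{r-1}=\min\{\eta'_r,\eta_r\},\qquad j_{r-1}=j_r+2J_r.$$

The schedule first reduces the pool to size $k^*=2^{d(j_0+s)}$ as above. For $r=1,\dots,\tau$, it then uses size $2^{di}$, with $i$ drawn independently and uniformly from the integers in $(j_r+J_r,j_r+2J_r]$. It ends with size $k$. These sizes are strictly decreasing.

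The ratio $k^*/k$ is bounded in terms of $\mu$ and $\varepsilon$. For large $\Lambda$, the assumption on $C$ therefore gives $\rho(C)\le(k^*)^{-1/d}$. Together with $\operatorname{bias}(C)\ge a$, it also gives $m>k^*$. (For smaller $m$ there is no admissible pool, and any one-stage schedule will do.) Taking $\Lambda$ large also ensures that $\Lambda\ge\tau+2$, that every $j_r$ is large enough for Lemma 6, and that $D_{j_0}(\nu_{S^*},\theta_0)\le\eta_0$.

Given success so far, Lemma 6 shows that the $r$-th random stage outputs a shortlist with $D_{j_r}(\cdot,\theta_r)\le\eta_r$, except with probability at most $\eta_r$. All these stages succeed with probability at least $1-\tau\eta_\tau\ge1-\varepsilon$. In that case the property of the last stage applies. $\square$

### 4.3 Persisting Bias in Few Stages

We finally show that a better scoring function cannot replace the additional stages.

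**Theorem 4 (A bounded number of predetermined stages does not debias).** *Let $\mu$ be uniform on $[0,1]$. Fix $t$, $k$ and $\delta>0$, and let $m$ be sufficiently large. For every $t$-stage schedule from $m$ to $k$ and every choice of score-based rules for its stages, there is a pool $C\subset\mathbb R$ of size $m$ with $\rho(C)\le\delta$ for which some winning committee has no member in an open subinterval of $[0,1]$ of length $1/11$.*

*Proof.* A *dummy* is a candidate placed to the right of $2$. All voters rank the dummies last, in the same order.

It suffices to prove the case $t=1$ for all $m\ge F(k)$, where $F$ is an increasing function depending on $\delta$. Indeed, if $m$ is at least the $t$-fold iterate of $F$ at $k$, then some stage has $k_{r-1}\ge F(k_r)$. Take the bad pool for that stage and extend it to size $m$ with dummies further to the right. In each earlier stage, removing the farthest dummies is optimal. The later stages cannot fill an empty interval.

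So let $t=1$, fix an integer $N\ge\max\{k,1/\delta\}$, and put $w_i=\gamma(i)-\gamma(i+1)\ge0$. The sizes of the pools below are bounded in terms of $N$, and we pad them to size $m$ with dummies.

- **$\beta=\ell_{\max}$.** Let $M=2^{16N}N$. The sum of $\sum_{i\le P}w_i\,i/P$ over the $16N$ values $P=2N,4N,\dots,M$ is at most $2\sum_{i\le M}w_i$. Hence one of these values satisfies
$$\sum_{i\le P}w_i\frac iP\le\frac1{8N}\sum_{i\le M}w_i.\tag{7}$$
Place $P$ grid candidates at $0,\frac1{2P},\dots,\frac{P-1}{2P}$. For $u=1,\dots,N$, let $z_u=\frac12+\frac{2u-1}{4N}$, and place a cluster of $M$ candidates in $[z_u-\frac1{8N},z_u]$, one of them at $z_u$. Then $\rho(C)\le1/N$.

  Take a winning committee with the fewest grid members, and suppose that it has three, $s^-<s<s^+$. Remove $s$. The affected voters lie between $s^-$ and $s^+$, so they still have a member among their first $P$ positions. Those who rank $s$ among their first $i$ are within $i/(2P)$ of it. The score therefore falls by at most the left side of (7).

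  Some cluster $u$ has no member, and we add $z_u$. The voters in $(z_u,z_u+\frac1{8N})$ rank $z_u$ first and fill their first $M$ positions with its cluster. The score therefore rises by at least the right side of (7). We obtain a winning committee with fewer grid members, a contradiction. So the committee has at most two members in $[0,\frac12)$, which leaves an empty interval of length $1/6$.

- **$\beta=\ell_1$.** Rescale the voters to $[0,11N]$. Place candidates at $x_u=u$ for $0\le u\le2N$, and at $x_u=2N+3(u-2N)$ for $2N<u\le5N$. In the original scale, $\rho(C)\le1/N$.

  Let $a_i(u)$ be the length of the interval of voters who rank $x_u$ among their first $i$. The rule selects $k$ candidates with the largest values of $\sum_iw_ia_i(u)$. To the right of $x_u$, this interval extends by $(x_{u+i}-x_u)/2$ if $u+i\le5N$, and to the endpoint otherwise. To the left, it extends by $(x_u-x_{u-i})/2$ if $i\le u$, and to the endpoint otherwise.

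  Let $u\le N$. For $i\le N$, we have $a_i(u)\le i/2+i$. For $N<i\le4N$, we have $a_i(u)\le\frac12(N+3(i-N))+N$. In both cases $a_i(u)\le3i/2$.

  Now let $2N\le u'\le3N$. For $i\le4N$, the right part alone gives $a_i(u')\ge\min\{3i/2,6N\}=3i/2$. For $i>4N$, we have $a_i(u')=11N$.

  Each of these $N+1>k$ candidates thus scores at least as much as each of $x_0,\dots,x_N$. Some winning committee omits all of the latter and leaves the first eleventh of the interval empty. $\square$

## 5 Discussion on Voting Rules Selection

Our results identify a benefit to set against the failures of monotonicity and consistency established in [12]. When preferences are Euclidean and the pool may be unrepresentative, single-stage CC gives the candidates and the voters equal weight in determining where the seats go. Each further well-separated stage halves the weight of the candidates.

The mechanism is the recomputation of ranks. A crowded region loses a larger fraction of its candidates in one stage, so it appears less crowded in the next. The rule needs no coordinates, group labels or additional ballots.

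These conclusions have limits. They concern sincere voters in a fixed dimension, and Theorems 1 and 3 are asymptotic, with no explicit bound on the committee size required. Theorem 1 is about CC, so it does not explain the particular SNTV curves plotted in [12]. Theorem 4 concerns predetermined schedules and allows unfavorable tie-breaking.

Two questions remain open. The first is whether a predetermined schedule can achieve the conclusion of Theorem 3. The second is whether multi-stage SNTV, with one elimination per stage, also converges to the distribution of the voters.
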